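\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\title{The Oracle Complexity of Stochastic Homotopy Methods\\ for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopy methods minimize a non-convex function by following a branch of minimizers while an easy problem is deformed into the target. Gargiani et al.\ showed that Homotopy-SGD (H-SGD) converges linearly, in expectation, to a noise-dominated neighborhood of a minimizer, provided that a Polyak--\L{}ojasiewicz (PL) inequality holds on average along its own iterates. We assume the PL inequality only in a tube around the branch. For gradient noise of any finite variance, we give a method that, with high probability, stays in the tube and reaches any prescribed accuracy. We also prove a lower bound for all randomized algorithms. At fixed confidence the two bounds agree up to a constant factor, logarithms included, and for small accuracies they agree uniformly in the confidence. The optimal cost is nearly linear in the length of the homotopy, whereas H-SGD needs a quadratic number of steps under every tuning. For a single PL function, our result replaces the product of the condition number and the confidence logarithm in the leading term of earlier bounds by their sum.
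\end{abstract}

\section{Introduction}
We study how many stochastic gradients are needed to solve
\begin{equation}\label{eq:problem}
\min_{w\in\R^d} f(w,1)
\end{equation}
by continuation. Here $f(\cdot,\lambda)$, $\lambda\in[0,1]$, is a family of $L$-smooth, possibly non-convex functions, and an approximate minimizer $w_0$ of $f(\cdot,0)$ is given. An oracle returns unbiased estimates of $\nabla_w f(w,\lambda)$ with variance at most $\sigma^2$. The task is to follow the branch of local minimizers that starts near $w_0$. We write $f^*(\lambda)$ for the value on this branch and $\phi(w,\lambda):=f(w,\lambda)-f^*(\lambda)$ for the gap.

\citet{gargiani} analyzed H-SGD, which alternates increments of $\lambda$ with a fixed number of SGD steps. For exponentially decreasing increments, their main result (Theorem 3.11 there) is
\[
\E\,\phi(w_i,\lambda_i)\le \tilde\rho^{\,i}\,\E\,\phi(w_0,0)+\frac{\sigma^2}{2\mu}\sum_{j<i}\tilde\rho^{\,j},\qquad \tilde\rho<1 .
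\]
It assumes that the iterates satisfy the PL inequality with constant $\mu$ in expectation whenever their expected gap is at most some $B>\sigma^2/(2\mu)$. This leaves three questions. The bound never falls below $\sigma^2/(2\mu)$, so can a branch be followed to any accuracy, at any noise level? A small expected gap does not keep individual runs near the branch, so does a PL inequality that holds only near the branch suffice? And what is the least possible cost?

Let $V$ bound the sum of the Lipschitz constants of $f$ and $f^*$ in $\lambda$, and let the PL inequality hold in the basin of the branch up to gap $B$. Put
\[
\kappa:=\frac L\mu,\qquad \nu:=\max\Big\{1,\frac VB\Big\},\qquad s_b:=\frac{\sigma^2}{\mu b},\qquad \Psi(s):=s+\frac{\sqrt\kappa}{\log(2+\kappa/s)} .
\]
Thus $\nu$ is the length of the homotopy in units of the depth of the basin. For accuracy $\epsilon$ and failure probability $p$, the cost turns out to be governed by
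\begin{equation}\label{eq:N}
\cN:=\underbrace{\nu\Big[\kappa(1+s_B)+\Psi(s_B)\log\frac{\nu}{p}\Big]}_{\text{following the branch}}
+\underbrace{\kappa\log\frac B\epsilon+s_\epsilon\Big(\kappa+\log\frac1p\Big)}_{\text{solving the target problem}} .
\end{equation}
Section~\ref{sec:method} presents the method and the related work. The contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:analysis} we show that the method stays in the basin and reaches gap $\epsilon$ with probability $1-p$, using $O\big(\cN+\sqrt\kappa\log\frac1p\log\log\frac B\epsilon\big)$ oracle calls. The second term is $O(\cN)$ for fixed $p$, and also for all $p$ once $\epsilon$ is small. No relation between $\sigma$ and $B$ is needed.
\item In Section~\ref{sec:lower} we show that every randomized algorithm needs $\Omega(\cN)$ calls, even if it queries the values of $\lambda$ in an arbitrary order. We also show that H-SGD needs $\Omega(\nu^2\kappa s_B/p)$ calls, so the improvement requires a change of algorithm.
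\end{enumerate}

\section{Robust Homotopy-SGD}\label{sec:method}
Algorithm~\ref{alg} takes steps of fixed length, so that no single oracle answer can throw an iterate out of the basin. It raises $\lambda$ at constant speed. Once $\lambda=1$, it halves the target gap in each of a sequence of phases. Its directions come from a gradient estimator that is reliable at all error scales simultaneously. This matters because a wrong step does more damage where the gradient is large, and must be correspondingly less likely there.

The estimator takes $m$ samples, where $m\in\{1,2,4,\dots\}$. For each $k\in\{1,2,4,\dots,m\}$, split the samples into $k$ equal blocks and average each block. For each block mean, consider the smallest closed ball centered at it that contains more than $k/2$ of the block means. Let $v_k$ be a block mean whose ball is smallest. With $r_k:=24\sigma\sqrt{k/m}$ and all indices ranging over powers of two up to $m$, set
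\begin{equation}\label{eq:est}
\hat g:=v_{\hat k},\qquad \hat k:=\min\{k:\ \|v_j-v_{2j}\|\le r_j+r_{2j}\text{ whenever }k\le j<m\}.
\end{equation}
For a gap level $b$ and a number $\ell>0$, the batch size $m(b,\ell)$ is the least $m\in\{1,2,4,\dots\}$ with
\begin{equation}\label{eq:batch}
m\ \ge\ \max_{1/2\le u\le\sqrt{2\kappa}}\ \frac{6+4\ell u/\kappa}{\log\big(1+u^2/(336^2s_b)\big)} .
\end{equation}
The numerical constants have not been optimized. The method does not use $f^*$.

\begin{algorithm}[ht]
\caption{Robust Homotopy-SGD (RH-SGD)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $w_0$ and $L,\mu,\sigma,B,V,\epsilon,p$
\State $T_0\gets\lceil128\kappa\nu\rceil$, \quad $J\gets\lceil\log_2(B/(4\epsilon))\rceil$
\State $w\gets\textsc{Phase}(w_0,\,0,\,1/T_0,\,B,\,T_0,\,p/2)$ \Comment{phase $0$: tracking}
\For{$j=1,\dots,J$}
\State $w\gets\textsc{Phase}(w,\,1,\,0,\,2^{-j}B,\,\lceil128\kappa\rceil,\,2^{j-J-2}p)$ \Comment{phase $j$: refinement}
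\EndFor
\State \textbf{output:} $w$
\Statex
\Procedure{Phase}{$w,\lambda,\Delta\lambda,b,T,p'$}
\State $h\gets\sqrt{\mu b}/(16L)$, \quad $\ell\gets\log(4T/p')$
\For{$t=1,\dots,T$}
\State draw $m(b,\ell)$ stochastic gradients at $(w,\lambda)$ and form $\hat g$ by \eqref{eq:est}
\State $w\gets w-h\,\hat g/\|\hat g\|$ (with $0/0:=0$), \quad $\lambda\gets\lambda+\Delta\lambda$
\EndFor
\State \Return $w$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}
\noindent\textbf{Homotopy and Tracking.}
The closest work is \citet{gargiani}, from which we take the setting and the regularity, smoothness and variance assumptions. \citet{hazan} and \citet{iwakiri} analyze specific homotopies obtained by smoothing. Tracking bounds for drifting objectives were proved by \citet{cutler} under strong convexity and by \citet{kim} under a global PL condition, where there is no basin to lose. For a fixed function, \citet{weissmann} show that SGD with small steps is likely to remain in a region of local gradient domination. We know of no earlier lower bound for following a branch in our setting.

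\medskip\noindent\textbf{Complexity under the PL Condition.}
For a single globally PL function with initial gap $\Delta$, gradient descent converges linearly \citep{karimi}, and \citet{yue} proved the matching deterministic lower bound. \citet{masiha} proved the stochastic lower bound $\Omega(\kappa s_\epsilon)$, and \citet{ou} proved $\Omega(\kappa\log(\Delta/\epsilon)+\kappa s_\epsilon)$ for randomized algorithms. These two terms of our lower bound are therefore known, and the term $s_\epsilon\log(1/p)$ is classical. The terms containing $\nu$ are new.

High-probability upper bounds without light tails are due to \citet{sadiev} and \citet{ou}. For finite variance, Theorem 4.3 of the latter gives
\begin{equation}\label{eq:ou}
\tilde O\big((\kappa\log(\Delta/\epsilon)+\kappa s_\epsilon)\log(1/p)\big),
\end{equation}
which is the best bound we know of. Corollary~\ref{cor:static} improves it. Both papers also treat infinite variance, which we do not.

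\medskip\noindent\textbf{Borrowed Techniques.}
The vectors $v_k$ are the median-of-means estimators of \citet{ny} and \citet{hsu}. Combining such estimators across confidence levels by Lepski's method follows \citet{devroye}. Normalized steps were used against heavy tails by \citet{cutkosky}, and exponential drift arguments go back to \citet{hajek}. One of our hard families is a probabilistic zero-chain with hidden directions, in the manner of \citet{arjevani}, with decreasing amplitudes as in \citet{yue} and \citet{ou}. The factor $\log\nu$ in the other has the same origin as the logarithmic overhead of noisy decision trees \citep{feige}.

\section{Theoretical Analysis}\label{sec:analysis}
We state the assumptions (Section~\ref{sec:ass}) and analyze a single phase (Section~\ref{sec:prelim}). The tracking guarantee (Section~\ref{sec:track}) and the main upper bound (Section~\ref{sec:conv}) then follow. Throughout, $0<\mu\le L$, $\sigma>0$, $0<\epsilon\le B/8$ and $0<p\le1/4$. Gradients are taken in $w$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

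\subsection{Assumptions}\label{sec:ass}
\begin{assumption}[regularity]\label{a:reg}
The functions $f(w,\cdot)$, $w\in\R^d$, are $\delta$-Lipschitz and $f^*$ is $\gamma$-Lipschitz on $[0,1]$, where $\delta+\gamma\le V$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{a:smooth}
For each $\lambda$, the map $\nabla f(\cdot,\lambda)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[bounded variance]\label{a:var}
A call at $(w,\lambda)$ returns $g(w,\xi,\lambda)$ for a fresh independent $\xi$, with $\E\, g=\nabla f(w,\lambda)$ and $\E\|g-\nabla f(w,\lambda)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[PL condition in a tube]\label{a:pl}
We have $\phi(w_0,0)\le B/2$. Let the \emph{tube} $\cT$ be the connected component of $\{(w,\lambda):\phi(w,\lambda)<B\}$ that contains $(w_0,0)$. Then
\[
0\le 2\mu\,\phi(w,\lambda)\le\|\nabla f(w,\lambda)\|^2\qquad\text{for all }(w,\lambda)\in\cT .
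\]
\end{assumption}

Outside the tube there may be plateaus, saddle points and other minima. Remark~\ref{rem:pl} compares Assumption~\ref{a:pl} with the ``expected'' PL condition of \citet{gargiani}. We call $w$ an \emph{$\epsilon$-solution} if $(w,1)\in\cT$ and $\phi(w,1)\le\epsilon$. Such a point lies in the basin of the tracked branch and is $\epsilon$-optimal there.

\subsection{Fundamental Theoretical Preliminaries}\label{sec:prelim}
The estimator has sub-Gaussian tails up to scale $\sigma$, and polynomial tails of order $m$ beyond it.

\begin{lemma}\label{lem:est}
Let $\hat g$ be formed from $m$ i.i.d.\ samples $g$ with mean $v$ and $\E\|g-v\|^2\le\sigma^2$. For all $r>0$,
\[
\Prob(\|\hat g-v\|>r)\le2\Big(1+\frac{r^2}{(168\sigma)^2}\Big)^{-m/2}.
\]
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:est}.\end{proof}

The next result does not require every gradient estimate to be accurate, which would multiply the whole cost by $\ell$. It tolerates wrong steps and shows that they are unlikely to accumulate.

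\begin{proposition}\label{prop:phase}
Let Assumptions~\ref{a:reg}--\ref{a:pl} hold. Run $\textsc{Phase}(w,\lambda,\Delta\lambda,b,T,p')$ with $0<p'<1$, $\Delta\lambda\ge0$, $\lambda+T\Delta\lambda\le1$ and
\[
b\le B,\qquad (w,\lambda)\in\cT,\qquad \phi(w,\lambda)\le\frac b2,\qquad V\Delta\lambda\le\frac b{128\kappa},\qquad T\ge128\kappa .
\]
With probability at least $1-p'$, all iterates lie in $\cT$ and have gap at most $3b/4$, and the last has gap at most $b/4$. Moreover,
\begin{equation}\label{eq:cost}
\kappa\, m(b,\ell)\lesssim\kappa(1+s_b)+\ell\,\Psi(s_b).
\end{equation}
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:phase}.\end{proof}

\subsection{Optimality Tracking}\label{sec:track}
Theorem 3.10 of \citet{gargiani} controls the expected gap along the homotopy when $s_B<2$. The following guarantee holds for the whole trajectory and for every $s_B$.

\begin{theorem}\label{thm:track}
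Under Assumptions~\ref{a:reg}--\ref{a:pl}, with probability at least $1-p/2$, every iterate of phase $0$ lies in $\cT$ and has gap at most $3B/4$, and the phase ends at a $(B/4)$-solution. Its number of oracle calls is
\[
\lesssim\ \nu\Big[\kappa(1+s_B)+\Psi(s_B)\log\frac\nu p\Big].
\]
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:upper}.\end{proof}

\subsection{Linear Convergence Rate and Oracle Complexity}\label{sec:conv}
After phase $0$, the bound on the gap halves every $\lceil128\kappa\rceil$ iterations, with no noise floor. The noise affects only the batch sizes.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:reg}--\ref{a:pl}, with probability at least $1-p$, all iterates of RH-SGD lie in $\cT$ and each phase $j=0,\dots,J$ ends at a $(2^{-j-2}B)$-solution. In particular, the output is then an $\epsilon$-solution. The number of oracle calls is deterministic and is
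\begin{equation}\label{eq:upper}
\lesssim\ \cN+\sqrt\kappa\,\log\frac1p\,\log\log\frac B\epsilon .
\end{equation}
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:upper}.\end{proof}

\begin{corollary}\label{cor:static}
Let $f$ be a single $L$-smooth, $\mu$-PL function with $f(w_0)-\inf f\le\Delta$, and let $\epsilon\le\Delta/4$. Under Assumption~\ref{a:var}, an $\epsilon$-optimal point is found with probability at least $1-p$ using
\[
\lesssim\ \kappa\log\frac\Delta\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big(\kappa+\log\frac1p\Big)+\sqrt\kappa\,\log\frac1p\,\log\log\frac\Delta\epsilon
\]
oracle calls.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to the constant homotopy, with $V=0$ and $B=2\Delta$, and use $\Psi(s_B)\le s_\epsilon+2\sqrt\kappa$.
\end{proof}

Each term here is dominated by \eqref{eq:ou}. The term in $1/\epsilon$ is smaller by a factor of order at least $\min\{\kappa,\log(1/p)\}$.

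\section{Lower Bounds}\label{sec:lower}
An \emph{instance} consists of a dimension and of $f$, $f^*$, $w_0$ and an oracle satisfying Assumptions~\ref{a:reg}--\ref{a:pl}. An algorithm knows $w_0$ and $L,\mu,\sigma,B,V$. It may be randomized, may query arbitrary points $(w,\lambda)$ adaptively, and may output any point. Let $N^*$ be the least $N$ such that some algorithm making at most $N$ calls returns an $\epsilon$-solution with probability at least $1-p$ on every instance.

\subsection{Arbitrary Algorithms}
\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that $N^*\gtrsim\cN$ whenever $\kappa$, $V/B$ and $B/\epsilon$ are at least $C$.
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor:tight}
In the range of Theorem~\ref{thm:lower}, we have $N^*\asymp\cN$ if
\[
\log\frac1p\le\sqrt\kappa\qquad\text{or}\qquad s_\epsilon\ge\sqrt\kappa\,\log\log\frac B\epsilon .
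\]
\end{corollary}
\begin{proof}
The last term of \eqref{eq:upper} is at most $\kappa\log(B/\epsilon)$ in the first case and at most $s_\epsilon\log(1/p)$ in the second.
\end{proof}

The second term of $\Psi$ has a geometric meaning. A basin may have width $\sqrt{B/\mu}$, while a barrier of height $B$ can be as thin as $\sqrt{B/L}$. Each time the minimizer travels one basin width, there are thus about $\sqrt\kappa$ places where a barrier could stop it. A barrier has slope about $\sqrt{LB}$, so the oracle can conceal it with probability about $1/(1+\kappa/s_B)$ per call. Excluding a barrier at one place therefore takes about $\log(\nu/p)/\log(1+\kappa/s_B)$ calls.

\subsection{H-SGD}
\begin{proposition}\label{prop:hsgd}
Let $V\ge4B$. Consider H-SGD, that is, $N$ steps $w_{t+1}=w_t-\alpha g(w_t,\xi_t,\lambda_t)$ with any constant $\alpha>0$ and any fixed schedule $(\lambda_t)$. If $w_N$ is an $\epsilon$-solution with probability at least $1-p$ on every one-dimensional instance, then
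\[
N\ge\frac{\nu^2\kappa s_B}{256\,p}.
\]
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:hsgd}.\end{proof}

\section{Conclusions and Future Work}
A PL inequality in a tube is enough to follow a branch of minimizers to any accuracy under any finite noise variance. In the regimes of Corollary~\ref{cor:tight}, the cost of doing so is \eqref{eq:N} up to a universal constant. When both conditions of that corollary fail, our bounds may differ by the last term of \eqref{eq:upper}, and we do not know whether this term is needed. The method requires the problem constants as input, and we have not evaluated it numerically. Adapting to unknown constants and finding the complexity in a fixed dimension remain open.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
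\bibitem[Cutkosky and Mehta(2021)]{cutkosky} A.~Cutkosky, H.~Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. \emph{NeurIPS}, 2021.
\bibitem[Cutler et al.(2021)]{cutler} J.~Cutler, D.~Drusvyatskiy, Z.~Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.
\bibitem[Devroye et al.(2016)]{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi, R.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
\bibitem[Feige et al.(1994)]{feige} U.~Feige, P.~Raghavan, D.~Peleg, E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1994.
\bibitem[Gargiani et al.(2020)]{gargiani} M.~Gargiani, A.~Zanelli, Q.~Tran-Dinh, M.~Diehl, F.~Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020.
\bibitem[Hajek(1982)]{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.
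\bibitem[Hazan et al.(2016)]{hazan} E.~Hazan, K.~Levy, S.~Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. \emph{ICML}, 2016.
\bibitem[Hsu and Sabato(2016)]{hsu} D.~Hsu, S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR} 17, 2016.
\bibitem[Iwakiri et al.(2022)]{iwakiri} H.~Iwakiri, Y.~Wang, S.~Ito, A.~Takeda. Single loop Gaussian homotopy method for non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Karimi et al.(2016)]{karimi} H.~Karimi, J.~Nutini, M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem[Kim et al.(2021)]{kim} S.~Kim, L.~Madden, E.~Dall'Anese. Online stochastic gradient methods under sub-Weibull noise and the Polyak--\L{}ojasiewicz condition. arXiv:2108.03285, 2021.
\bibitem[Masiha et al.(2026)]{masiha} S.~Masiha, N.~Kiyavash, P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak--\L{}ojasiewicz conditions. arXiv:2606.28278, 2026.
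\bibitem[Nemirovsky and Yudin(1983)]{ny} A.~Nemirovsky, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Ou and Wang(2026)]{ou} W.~Ou, X.~Wang. Tight heavy-tailed complexity bounds for optimizing Polyak--\L{}ojasiewicz objectives. arXiv:2609.03990, 2026.
\bibitem[Sadiev et al.(2023)]{sadiev} A.~Sadiev, M.~Danilova, E.~Gorbunov, S.~Horv\'ath, G.~Gidel, P.~Dvurechensky, A.~Gasnikov, P.~Richt\'arik. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. arXiv:2302.00999, 2023.
\bibitem[Weissmann et al.(2024)]{weissmann} S.~Weissmann, S.~Klein, W.~Azizian, L.~D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv preprint, 2024.
\bibitem[Yue et al.(2023)]{yue} P.~Yue, C.~Fang, Z.~Lin. On the lower bound of minimizing Polyak--\L{}ojasiewicz functions. \emph{COLT}, 2023.
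\end{thebibliography}

\appendix
\section{Additional Remarks}
\begin{remark}\label{rem:pl}
The ``expected'' PL condition of \citet{gargiani} concerns the law of the iterates of one algorithm, whereas Assumption~\ref{a:pl} concerns the function. Neither formally implies the other. If the expected condition is imposed on all random vectors of expected gap at most $B$, it ceases to be local. Indeed, apply it to a vector that equals an arbitrary $w$ with small probability and a minimizer on the branch otherwise. This gives $\|\nabla f(w,\lambda)\|^2\ge2\mu\phi(w,\lambda)$ for every $w\in\R^d$.
\end{remark}

\begin{remark}\label{rem:scale}
Replacing $f(w,\lambda)$ by $a f(a'w,\lambda)$ with $a,a'>0$, and rescaling the oracle and the parameters accordingly, preserves $\kappa$, $\nu$, $s_B$, $s_\epsilon$, $B/\epsilon$ and $N^*$. We use this to normalize the hard instances.
\end{remark}

\begin{remark}
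The lower bound $\nu\Psi(s_B)\log(\nu/p)$ uses the requirement that the output lie in the tracked basin. The other terms of Theorem~\ref{thm:lower} are proved on instances where $f^*(\lambda)$ is the global minimum, and they hold even if only $\phi(w,1)\le\epsilon$ is required.
\end{remark}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Suppose that more than $k/2$ of the $k$ block means are within $r/3$ of $v$. The ball of each of these has radius at most $2r/3$, and hence so does the ball of $v_k$. That ball contains one of these means, so $\|v_k-v\|\le r$. By Chebyshev's inequality, each block mean is farther than $r/3$ from $v$ with probability at most $9k\sigma^2/(mr^2)$. A union bound over the sets of at least $k/2$ blocks gives
\begin{equation}\label{eq:mom}
\Prob(\|v_k-v\|>r)\le\big(6\sigma\sqrt{k/m}\,/\,r\big)^k .
\end{equation}
For $r=r_k$ the right side is $4^{-k}$. If $\hat k\le k$, then summing over powers of two,
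\begin{equation}\label{eq:lepski}
\|\hat g-v_k\|\le\sum_{j<k}(1+\sqrt2)\,r_j\le(1+\sqrt2)^2r_k\le6r_k .
\end{equation}
If $\|v_j-v\|\le r_j$ for all $j\ge k$, then $\hat k\le k$. Therefore $\Prob(\|\hat g-v\|>7r_k)\le2\cdot4^{-k}$.

Write $r=168\sigma z$. If $mz^2<1$, the claimed bound exceeds $2e^{-1/2}>1$. If $1\le mz^2\le m$, choose a power of two $k\in(mz^2/2,mz^2]$. Then $7r_k\le r$ and
\[
2\cdot4^{-k}\le2e^{-mz^2/2}\le2(1+z^2)^{-m/2}.
\]
If $z>1$, then \eqref{eq:lepski} with $k=m$ gives $\|\hat g-v_m\|\le144\sigma z$. By \eqref{eq:mom}, $\Prob(\|v_m-v\|>24\sigma z)\le(4z)^{-m}\le(1+z^2)^{-m/2}$. \qed

\section{Proof of Proposition~\ref{prop:phase}}\label{app:phase}
We first note that
\begin{equation}\label{eq:gradupper}
\|\nabla f\|^2\le2L\phi\quad\text{on }\cT .
\end{equation}
Indeed, along the segment from $w$ to $w-\nabla f(w,\lambda)/L$ the gap does not exceed $\phi(w,\lambda)$. The endpoint thus lies in $\cT$, and its gap is between $0$ and $\phi(w,\lambda)-\|\nabla f(w,\lambda)\|^2/(2L)$.

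\paragraph{One step.}
Index the iterates of the phase by $t=0,\dots,T$, let $X_t$ be their gaps, and let $\tau$ be the first $t$ with $X_t>3b/4$ (infinite if there is none). Suppose that $t<\min\{\tau,T\}$ and that iterate $t$ lies in $\cT$. Let $v$ be the gradient there and write $\|v\|=u\sqrt{\mu b}$. Then $h\|v\|=ub/(16\kappa)$, and $u\le\sqrt{2\kappa}$ by \eqref{eq:gradupper}. Since $Lh^2/2+V\Delta\lambda\le5b/(512\kappa)$, Assumptions~\ref{a:reg} and~\ref{a:smooth} give
\begin{equation}\label{eq:step}
X_{t+1}-X_t\le-h\Big\langle v,\frac{\hat g}{\|\hat g\|}\Big\rangle+\frac{5b}{512\kappa}\le\frac{ub}{16\kappa}+\frac{5b}{512\kappa}<\frac b{10}.
\end{equation}
The bound $b/10$ holds along the whole path that first moves $w$ and then moves $\lambda$. This path stays in $\{\phi<B\}$, so iterate $t+1$ lies in $\cT$. By induction, all iterates up to time $\min\{\tau,T\}$ lie in $\cT$.

\paragraph{Exponential drift.}
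Put $\theta:=16\ell/b$, and let $\E_t$ denote expectation given the past. If $X_t<b/8$, then $u\le\sqrt\kappa/2$ by \eqref{eq:gradupper}, and \eqref{eq:step} gives $X_{t+1}\le3b/16$. Thus $e^{\theta X_{t+1}}\le e^{3\ell}$.

If $X_t\ge b/8$, the PL inequality gives $u\ge1/2$, so $5b/(512\kappa)\le\frac5{16}h\|v\|$. Call the step good if $\|\hat g-v\|\le\|v\|/2$. In a good step the angle between $\hat g$ and $v$ is at most $30^\circ$, and
\[
X_{t+1}-X_t\le\Big(-\frac{\sqrt3}2+\frac5{16}\Big)h\|v\|\le-\frac12h\|v\| .
\]
In every step, $X_{t+1}-X_t\le\frac32h\|v\|$. Let $y:=\theta h\|v\|/2=\ell u/(2\kappa)$. By Lemma~\ref{lem:est} and \eqref{eq:batch}, the conditional probability $\pi$ that the step is not good satisfies
\[
\pi\le2\Big(1+\frac{u^2}{336^2s_b}\Big)^{-m/2}\le2e^{-3-4y}\le\frac18e^{-4y}.
\]
Using $e^{4y}-1\le4ye^{4y}$, we obtain
\[
\E_t\,e^{\theta(X_{t+1}-X_t)}\le e^{-y}\big(1+\pi(e^{4y}-1)\big)\le e^{-y}\Big(1+\frac y2\Big)\le e^{-y/2}\le\rho:=e^{-\ell/(8\kappa)} .
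\]
In both cases, on the event $\{\tau>t\}$,
\begin{equation}\label{eq:drift}
\E_t\,e^{\theta X_{t+1}}\le\rho\,e^{\theta X_t}+e^{3\ell}.
\end{equation}

\paragraph{Failure probability.}
We have $e^{\theta X_0}\le e^{8\ell}$ and $\rho^T\le e^{-16\ell}$. Iterating \eqref{eq:drift} yields
\[
\E\,e^{\theta X_{\min\{\tau,T\}}}\le e^{8\ell}+Te^{3\ell},\qquad
\E\big[e^{\theta X_T}\mathbf 1_{\tau>T}\big]\le e^{-8\ell}+Te^{3\ell}.
\]
Markov's inequality, at the levels $e^{12\ell}$ and $e^{4\ell}$ respectively, gives
\[
\Prob(\tau\le T)+\Prob(\tau>T,\ X_T>b/4)\le(2+2T)e^{-\ell}\le p' .
\]

\paragraph{Batch size.}
Write $s=s_b$. By concavity, $\log(1+x/336^2)\ge\log(1+x)/336^2$, so the factor $336^2$ in \eqref{eq:batch} costs only a constant. From $1/\log(1+x)\le1+1/x$ we get $1/\log(1+u^2/s)\le1+4s$. It remains to show that $u/\log(1+u^2/s)\lesssim\Psi(s)$ for $1/2\le u\le\sqrt{2\kappa}$.

If $u^2\le s$, this ratio is at most $2s/u\le4s$. Otherwise $1<z:=u/\sqrt s\le Z:=\sqrt{2\kappa/s}$. Since $z/\log(1+z)$ is increasing and $(1+Z)^2\ge2+\kappa/s$,
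\[
\frac{u}{\log(1+z^2)}\le\frac{\sqrt s\,z}{\log(1+z)}\le\frac{\sqrt s\,Z}{\log(1+Z)}\le\frac{2\sqrt{2\kappa}}{\log(2+\kappa/s)} .
\]
This proves \eqref{eq:cost}. \qed

\section{Proof of Theorems~\ref{thm:track} and~\ref{thm:upper}}\label{app:upper}
Since $\Psi(s)\le s+2\sqrt\kappa$, we have
\begin{equation}\label{eq:absorb}
\Psi(s)\log(2\kappa)\lesssim\kappa(1+s).
\end{equation}
Phase $0$ satisfies the hypotheses of Proposition~\ref{prop:phase}, because $V/T_0\le B/(128\kappa)$. It has $T_0\lesssim\kappa\nu$ and $\ell\lesssim\log(2\kappa)+\log(\nu/p)$. Now \eqref{eq:cost} and \eqref{eq:absorb} give Theorem~\ref{thm:track}.

If phase $j-1$ succeeds, it ends in $\cT$ with gap at most $2^{-j-1}B$, which is what phase $j$ requires. The failure probabilities sum to less than $p$, and $2^{-J-2}B\le\epsilon$. It remains to count the calls of phases $1,\dots,J$.

Put $i:=J-j$ and $t_i:=2^{-i}s_\epsilon$. Since $2^{-J}B\ge\epsilon$, phase $j$ has $s_b\le t_i$ and $\ell\lesssim\log(2\kappa)+i+\log(1/p)$. As $\Psi$ is increasing, \eqref{eq:cost} and \eqref{eq:absorb} bound the count by a constant times
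\[
\kappa J+\kappa s_\epsilon+\sum_{i=0}^{J-1}\Big(i+\log\frac1p\Big)\Psi(t_i).
\]
Let $i_0$ be the least $i\ge0$ with $t_i<\sqrt\kappa$, and note that $i_0^2\lesssim1+s_\epsilon$. For $i<i_0$ we have $\Psi(t_i)\le3t_i$. For $i\ge i_0$ we have $\kappa/t_i\ge2^{i-i_0}$, so $\Psi(t_i)\lesssim t_i+\sqrt\kappa/(1+i-i_0)$. The sum is therefore
\[
\lesssim s_\epsilon\log\frac1p+\sqrt\kappa\Big[J+\Big(i_0+\log\frac1p\Big)\log(1+J)\Big].
\]
Finally, $i_0\log(1+J)\le i_0^2+\log^2(1+J)\lesssim s_\epsilon+J$ and $1\le J\lesssim\log(B/\epsilon)$. This gives \eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix an algorithm that makes $N$ calls and succeeds with probability at least $1-p$ on every instance. We prove three bounds, whose right sides add up to $\cN$:
\begin{align}
N&\gtrsim\nu\kappa(1+s_B)+\kappa\log(B/\epsilon)+\kappa s_\epsilon,\label{eq:lb1}\\
N&\gtrsim\nu\,\Psi(s_B)\log(\nu/p),\label{eq:lb2}\\
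N&\gtrsim s_\epsilon\log(1/p).\label{eq:lb3}
\end{align}
All instances start at the origin. We use the function
\[
\Lambda(y):=\int_{-\infty}^y\min\{1,(2-|z|)_+\}\,dz .
\]
It satisfies $0\le\Lambda\le3$ and $0\le\Lambda'\le1$, its derivative is $1$-Lipschitz, and $\Lambda(y)=y+3/2$ on $[-1,1]$.

\subsection{A Chain That Is Switched On Link by Link: Proof of \eqref{eq:lb1}}
For $a\in[0,1]$ let $\chi_a(y):=y^2/2-a\Lambda(y)$. Checking $y<-1$, $|y|\le1$ and $y>1$ separately shows that $\chi_a'(y)$ has the sign of $y-a$ and that $|\chi_a'(y)|\ge|y-a|/2$. As $\chi_a'$ is $2$-Lipschitz,
\begin{equation}\label{eq:chi}
\tfrac14(y-a)^2\le\chi_a(y)-\chi_a(a)\le(y-a)^2\le4\chi_a'(y)^2 .
\end{equation}

\paragraph{Construction.}
Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $R>0$ let $\Pi(w):=\zeta(\|w\|^2/R^2)\,w$. This map is the identity for $\|w\|\le R$ and satisfies $\|\Pi\|\le2R$. Its Jacobian has norm $\lesssim1$ and Lipschitz constant $\lesssim1/R$.

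Take amplitudes $r_1\ge\dots\ge r_n>0$, to be chosen below, and put $E_i:=\sum_{j\ge i}r_j^2$. Split $[0,1]$ into consecutive intervals of lengths $r_i^2/E_1$. Let $a_i(\lambda)$ rise linearly from $0$ to $1$ on the $i$-th interval and be constant on either side. Split the coordinates of $\R^{nD}$ into $n$ groups of size $D$. Let $u_i$ be supported on group $i$, with entries $\pm D^{-1/2}$, so that the $u_i$ are orthonormal. With $y_0:=1$ and $y_i(w):=\langle u_i,\Pi(w)\rangle/r_i$, define
\[
Q_i(w,\lambda):=a_i(\lambda)\,r_i^2\,\Gamma(y_{i-1})\Lambda(y_i),\qquad f(w,\lambda):=\tfrac12\|w\|^2-\sum_{i=1}^nQ_i(w,\lambda).
\]
As a function of the variables $x_j=r_jy_j$, the link $Q_i$ has a gradient of norm $\lesssim r_i$ and of Lipschitz constant $\lesssim1$, because the amplitudes are nonincreasing. Links of equal parity involve disjoint variables. Hence there is a universal $C_0\ge2$ with
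\[
\|\nabla Q_i\|\le C_0r_i,\qquad \Big\|\sum_i\nabla Q_i\Big\|\le C_0\sqrt{E_1},
\]
and $\nabla f$ has Lipschitz constant $\lesssim1+\sqrt{E_1}/R$. Set $R:=2C_0\sqrt{E_1}$. Then $f$ is $C_1$-smooth for a universal $C_1$, whatever the amplitudes. By Remark~\ref{rem:scale} we may assume $L=C_1$, so that $\mu=C_1/\kappa$.

Let $C_2:=4C_0^2+3$ and $k:=\lfloor1/(128C_2\mu)\rfloor$. Let $K$ be the largest integer with $8\mu kB\,2^{-K}>\epsilon$. If the constant $C$ of the theorem is large, then $\mu\le1/16$, $16\le k\asymp\kappa$, $K\ge2$ and $2^K\asymp B/\epsilon$. The first $k\lfloor\nu\rfloor$ amplitudes are given by $r_i^2=64\mu B$. They are followed by $K$ blocks of $k$ amplitudes, with $r_i^2=64\mu B\,2^{-j}$ in block $j$. In these blocks $E_i\le2kr_i^2$. Consequently,
\begin{equation}\label{eq:weights}
\min\{B,C_2E_i\}\le\frac{r_i^2}{64\mu}\quad(1\le i\le n),\qquad E_1\le64\mu Bk(\nu+1)\le\frac V6 .
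\end{equation}

\paragraph{Verification of the assumptions.}
Put $f^*(\lambda):=\sum_ir_i^2\chi_{a_i}(a_i)\in[-3E_1,0]$. This is the value of $f$ at $\sum_ia_ir_iu_i$, since $a_i>0$ implies $a_{i-1}=1$ for $i\ge2$. If $\|w\|\ge R$, then $\|\nabla f\|\ge\|w\|/2$ and $\|w\|^2\ge16E_1$, so
\begin{equation}\label{eq:outside}
5E_1\le\phi\le\tfrac12\|w\|^2+3E_1\le4\|\nabla f\|^2 .
\end{equation}
If $\|w\|<R$, write $w=w^\perp+\sum_jx_ju_j$ with $w^\perp$ orthogonal to all $u_j$. Then $\phi=\frac12\|w^\perp\|^2+\sum_j\phi_j$ and $\|\nabla f\|^2=\|w^\perp\|^2+\sum_jG_j^2$, where
\begin{align*}
\phi_j&=r_j^2\big[\tfrac12y_j^2-a_j\Gamma(y_{j-1})\Lambda(y_j)-\chi_{a_j}(a_j)\big],\\
G_j&=r_j\big[y_j-a_j\Gamma(y_{j-1})\Lambda'(y_j)\big]-a_{j+1}\frac{r_{j+1}^2}{r_j}\Gamma'(y_j)\Lambda(y_{j+1}),
\end{align*}
and the last term is absent for $j=n$. By \eqref{eq:chi}, $\Gamma\le1$ and $\Lambda\ge0$,
\begin{equation}\label{eq:philower}
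\phi_j\ge\tfrac14r_j^2(y_j-a_j)^2 .
\end{equation}
Thus $f^*$ is the global minimum. Since $f$ is $3E_1$-Lipschitz in $\lambda$, so is $f^*$, and Assumption~\ref{a:reg} follows from \eqref{eq:weights}.

For the PL inequality when $\|w\|<R$, let $i$ be the least index with $a_i=1$ and $y_i<1/2$. If there is none, put $i=n+1$ and $E_{n+1}=0$. For $j<i$ we have $a_j\Gamma(y_{j-1})=a_j$, and the last term of $G_j$ vanishes. So $G_j=r_j\chi'_{a_j}(y_j)$, and $\phi_j\le4G_j^2$ by \eqref{eq:chi}. For $j\ge i$ we have $|x_j|\le|G_j|+2C_0r_j$, so $\phi_j\le x_j^2/2+3r_j^2\le G_j^2+C_2r_j^2$. Altogether,
\[
\phi\le4\|\nabla f\|^2+C_2E_i .
\]
If $i\le n$, then $G_i\le r_i\chi_1'(y_i)\le-r_i/4$. Wherever $\phi<B$, it follows from \eqref{eq:weights} that
\[
\phi\le4\|\nabla f\|^2+\min\{B,C_2E_i\}\le\Big(4+\frac1{4\mu}\Big)\|\nabla f\|^2\le\frac{\|\nabla f\|^2}{2\mu}.
\]
Together with \eqref{eq:outside} and $\phi(0,0)=0$, this gives Assumption~\ref{a:pl}. By \eqref{eq:outside} and \eqref{eq:philower}, we also have
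\begin{equation}\label{eq:unsolved}
y_i(w)\le\tfrac14\ \text{ for all }i>n-k\quad\Longrightarrow\quad\phi(w,1)\ge\tfrac18kr_n^2>\epsilon .
\end{equation}

\paragraph{The oracle.}
Let $q_i:=(1+\sigma^2/(C_0r_i)^2)^{-1}$ and $\iota(w):=1+\max\{i\ge0:y_i(w)>1/4\}$. Links with $i>\iota$ have zero gradient at $w$. For $\xi$ uniform on $[0,1]$, return
\[
g(w,\xi,\lambda):=w-\sum_{i<\iota}\nabla Q_i-\frac{\mathbf 1\{\xi\le q_\iota\}}{q_\iota}\nabla Q_\iota ,
\]
omitting the last term if $\iota=n+1$. This is unbiased, with variance at most $C_0^2r_\iota^2(1/q_\iota-1)=\sigma^2$.

\paragraph{Progress is slow.}
Define a counter by $I_0=0$ and $I_t=I_{t-1}+\mathbf 1\{\xi_t\le q_{I_{t-1}+1}\}$, stopped at $n$. The time it takes to reach $n-k$ is a sum of independent geometric variables with mean
\[
A:=\sum_{i\le n-k}\frac1{q_i}\gtrsim k\nu(1+s_B)+k(K-1)+ks_B2^{K-1}.
\]
This is at least a constant times the right side of \eqref{eq:lb1}. Each value of $q_i$ occurs at least $k$ times in the sum, so the variance is at most $A\max_{i\le n-k}q_i^{-1}\le A^2/k$. Suppose that $N\le A/2$. Chebyshev's inequality then gives $\Prob(I_N\ge n-k)\le4/k\le1/4$.

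Draw all signs in the $u_i$ independently and uniformly, and regard the output as query $N+1$. Call query $t$ \emph{regular} if $y_i\le1/4$ there for all $i>I_{t-1}$. Consider an auxiliary run with the same randomness, in which answer $t$ is computed with $u_i$ replaced by $0$ for all $i>I_t$. At a regular query the true and auxiliary answers coincide. Indeed, both use the same $\iota\le I_{t-1}+1$, and the link $I_{t-1}+1$ enters the answer only when $I_t=I_{t-1}+1$.

Condition on $(\xi_t)$ and on the random seed of the algorithm. Query $t$ of the auxiliary run is then independent of the $u_i$ with $i>I_{t-1}$. Since $\|\Pi\|\le2R$, Hoeffding's inequality bounds the probability that some auxiliary query is not regular by
\[
(N+1)\,n\exp\big(-Dr_n^2/(128R^2)\big),
\]
which is at most $1/4$ for large $D$. If all auxiliary queries are regular, the two runs coincide by induction. So with probability at least $1/2$ the true output satisfies the premise of \eqref{eq:unsolved}. Some fixed choice of signs therefore gives failure probability at least $1/2>p$. Hence $N>A/2$, which proves \eqref{eq:lb1}.

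\subsection{Hidden Barriers: Proof of \eqref{eq:lb2}}
Normalize $\mu=1$ and $B=1/2$, so that $L=\kappa$, $V=\nu/2$ and $s_B=2\sigma^2$.

\paragraph{One coordinate.}
Let $W$ vanish outside $[0,4]$ and equal $x^2$, $2-(x-2)^2$ and $(4-x)^2$ on $[0,1]$, $[1,3]$ and $[3,4]$ respectively. Then $|W|\le2$, $|W'|\le2$, and $W'$ is $2$-Lipschitz. Let $\Lambda_0(x):=11\Lambda(x/11)-33/2$, a bounded function equal to $x$ on $[-11,11]$. For an integer $M\ge1$ and $1\le j\le M$, put
\[
z_j:=1+4(j-1)/M,\qquad W_j(x):=W(M(x-z_j)),\qquad W_0:=0 .
\]
The barriers $W_1,\dots,W_M$ are nonzero on disjoint subintervals of $[1,5]$. Let $a,c,e$ be the piecewise linear functions of $t$, constant on either side of $[0,5]$, with values
\[
\begin{array}{c|cccccc}
t&0&1&2&3&4&5\\\hline
a&0&1&1&1&1&0\\
c&0&0&10&10&0&0\\
e&0&0&0&1&1&1
\end{array}
\]
For $0\le j\le M$ define
\[
H_j(x,t):=\tfrac12x^2-c(t)\Lambda_0(x)+11e(t)W(9-x)+11a(t)W_j(x).
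\]
In words, the hidden barrier $W_j$ is raised, the minimizer is pulled to the right, a second barrier is raised on $[5,9]$, the pull is released, and the hidden barrier is removed. The minimizer ends to the right of the second barrier exactly when $j=0$. To prove this, we compare $H_j$ with the $1$-strongly convex functions
\begin{align*}
\tilde H_0(x,t)&:=\tfrac12x^2-c(t)x+11e(t)(9-x)_+^2,\\
\tilde H_j(x,t)&:=\tfrac12x^2-c(t)x+11M^2(x-z_j)_+^2\qquad(j\ge1).
\end{align*}
Their minimizers lie in $[0,10]$. Hence $H_j^*(t):=\min_x\tilde H_j(x,t)$ is Lipschitz with a universal constant. The set $S_j(t):=\{x:\tilde H_j(x,t)\le H_j^*(t)+1/2\}$ lies within distance $1$ of the minimizer, and thus in $[-1,11]$. We claim that
\begin{equation}\label{eq:agree}
H_j(\cdot,t)=\tilde H_j(\cdot,t)\quad\text{on }S_j(t).
\end{equation}
\begin{itemize}
\item Let $j=0$. For $t\le2$ we have $e=0$, and the claim is clear. For $2\le t\le3$ the minimizer is $10$, so $S_0(t)\subset[9,11]$. For $t\ge3$ we have $\tilde H_0(8,t)-\tilde H_0(9,t)\ge5/2$, so $S_0(t)\subset(8,11]$ by convexity. On $(8,11]$ we have $W(9-x)=(9-x)_+^2$.
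\item Let $j\ge1$. For $t\notin(1,4)$ we have $S_j(t)=[-1,1]$, where all barrier terms vanish. For $t\in(1,4)$ we have $a=1$ and $\tilde H_j(z_j+1/M,t)-\tilde H_j(z_j,t)\ge11-10/M\ge1$. By convexity, $S_j(t)\subset[-1,z_j+1/M)$. There $W_j(x)=M^2(x-z_j)_+^2$ and $W(9-x)=0$.
\end{itemize}

\paragraph{The instances.}
For $\beta\in\{0,\dots,M\}^d$ and $w=(x_1,\dots,x_d)$, put $t_i(\lambda):=5(d\lambda-i+1)$ and
\[
f_\beta(w,\lambda):=\sum_{i=1}^dH_{\beta_i}(x_i,t_i(\lambda)),\qquad f_\beta^*(\lambda):=\sum_{i=1}^dH^*_{\beta_i}(t_i(\lambda)).
\]
For each $\lambda$, at most one $t_i$ lies in $(0,5)$, so both functions have Lipschitz constant $\lesssim d$ in $\lambda$. The gradient has Lipschitz constant $\lesssim M^2$. Assumptions~\ref{a:reg} and~\ref{a:smooth} therefore hold for $d=\lfloor c_0\nu\rfloor$ and $1\le M\le c_0\sqrt\kappa$, with a universal $c_0>0$. For large $C$ this range of $M$ is nonempty and $d\ge8$.

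Define $\tilde f_\beta$ in the same way from the $\tilde H_j$, and let $U:=\{\tilde f_\beta-f_\beta^*<1/2\}$. This set is relatively open and contains $(0,0)$, where the gap is zero. On the closure of $U$ every $x_i$ lies in $S_{\beta_i}(t_i)$, so $f_\beta=\tilde f_\beta$ there by \eqref{eq:agree}. Hence $U$ is both open and closed in $\{\phi<1/2\}$, and $\cT\subset U$. Strong convexity of $\tilde f_\beta$ now gives Assumption~\ref{a:pl}. Moreover, every $\epsilon$-solution satisfies
\begin{equation}\label{eq:decode}
Y(w):=\{i:x_i<6\}=\operatorname{supp}\beta .
\end{equation}

The oracle returns the exact gradient, except that the derivative of the one active term $11a(t_i)W_{\beta_i}(x_i)$, if any, is multiplied by $\xi/(1-q)$. Here $\xi\in\{0,1\}$ equals $0$ with probability
\[
q:=\frac{\sigma^2}{\sigma^2+(22M)^2}.
\]
This is unbiased, with variance at most $(22M)^2q/(1-q)=\sigma^2$.

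\paragraph{Change of measure.}
Let $N_{ij}$ count the queries with $t_i(\lambda)\in(0,5)$ and $x_i\in(z_j,z_j+4/M)$. These regions are disjoint, so $\sum_{i,j}N_{ij}\le N$. If $\beta_i=0$, let $\beta^{ij}$ be $\beta$ with its $i$-th entry set to $j\ge1$. Outside region $(i,j)$, the oracles of $\beta$ and $\beta^{ij}$ have the same law. Inside it, the answer under $\beta$ is deterministic, and $\beta^{ij}$ gives that answer with probability at least $q$. For a fixed seed of the algorithm there are finitely many transcripts. Comparing their probabilities and averaging over the seed gives
\begin{equation}\label{eq:com}
\Prob_{\beta^{ij}}(Y=\operatorname{supp}\beta)\ge\E_\beta\big[\mathbf 1\{Y=\operatorname{supp}\beta\}\,q^{N_{ij}}\big],
\end{equation}
where $Y$ is evaluated at the output.

Let $\pi$ be the product distribution under which each $\beta_i$ is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. Then $\pi(\beta^{ij})=\pi(\beta)/M$. Under any $\beta'$, the events $\{Y=\operatorname{supp}\beta'\setminus\{i\}\}$ for $i\in\operatorname{supp}\beta'$ are disjoint, and each is a failure by \eqref{eq:decode}. Averaging over $\beta'\sim\pi$ and writing $\beta'=\beta^{ij}$, we get
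\[
p\ge\sum_\beta\pi(\beta)\,\frac1M\sum_{i:\beta_i=0}\ \sum_{j=1}^M\Prob_{\beta^{ij}}(Y=\operatorname{supp}\beta).
\]
If $\beta$ has $Z\ge d/2$ zero entries, convexity of $x\mapsto q^x$ gives
\[
\frac1M\sum_{i:\beta_i=0}\sum_{j=1}^Mq^{N_{ij}}\ge Zq^{N/(ZM)}\ge\frac d2\,q^{2N/(dM)} .
\]
Such $\beta$ have total mass at least $1/2$, and $\Prob_\beta(Y=\operatorname{supp}\beta)\ge3/4$ for each. With \eqref{eq:com}, this yields $p\ge\frac{3d}{16}q^{2N/(dM)}$, that is,
\[
N\ge\frac{dM\log\big(3d/(16p)\big)}{2\log\big(1+(22M)^2/\sigma^2\big)}\gtrsim\frac{\nu M\log(\nu/p)}{\log(1+968M^2/s_B)} .
\]
The choice $M=1$ gives $N\gtrsim\nu s_B\log(\nu/p)$. The choice $M=\lfloor c_0\sqrt\kappa\rfloor$ gives $N\gtrsim\nu\sqrt\kappa\log(\nu/p)/\log(2+\kappa/s_B)$. Together they prove \eqref{eq:lb2}.

\subsection{Two Quadratics: Proof of \eqref{eq:lb3}}
This is the classical two-point argument. Take the constant homotopies $f_\pm(w)=\frac\mu2(w\mp2\sqrt{\epsilon/\mu})^2$ on $\R$, with $f^*=0$ and Gaussian gradient noise of variance $\sigma^2$. The initial gap is $2\epsilon\le B/2$, and the $\epsilon$-solutions of the two instances have opposite signs. Each call contributes $8\mu\epsilon/\sigma^2=8/s_\epsilon$ to the Kullback--Leibler divergence between the two transcripts. Data processing, applied to the sign of the output, gives
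\[
\frac{8N}{s_\epsilon}\ge(1-2p)\log\frac{1-p}p\gtrsim\log\frac1p .
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Proof of Proposition~\ref{prop:hsgd}}\label{app:hsgd}
Normalize $\mu=1$ and $B=1/2$, so that $V=\nu/2\ge2$ and $\sigma^2=s_B/2$. Both instances below have $w_0=0$ and $f^*=0$.

First let $f(w,\lambda)=H(w-V\lambda)$, where $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise, and let the oracle be exact. The assumptions hold with $\cT=\{|w-V\lambda|<1\}$. Each step has length at most $\alpha$, so success requires $\alpha N\ge V-1\ge V/2$.

Next let $f(w,\lambda)=1-\frac12W(2+\sqrt\kappa\,w)$, with $W$ as in Appendix~\ref{app:lower}. This function is $\kappa$-smooth. It equals $\kappa w^2/2$ on its tube $\{|w|<1/\sqrt\kappa\}$, and it equals $1$ for $|w|\ge2/\sqrt\kappa$. Put
\[
A:=\max\{\sigma,\,2/(\alpha\sqrt\kappa)\},\qquad q:=\sigma^2/A^2=\min\{1,\,\alpha^2\kappa\sigma^2/4\}.
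\]
The oracle is exact except at $w=0$, where it returns $\pm A$ with probability $q/2$ each and $0$ otherwise. The iterate stays at $0$ until the first nonzero answer, and then remains on the plateau forever. Success therefore requires $(1-q)^N\ge1-p$. This forces $q=\alpha^2\kappa\sigma^2/4<1$ and $Nq\le2p$. Substituting $\alpha\ge V/(2N)$ gives
\[
N\ge\frac{V^2\kappa\sigma^2}{32p}=\frac{\nu^2\kappa s_B}{256p},
\]
as claimed. \qed

\end{document}
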